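# Constrained Discounted Dynamic Programming with Several Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns discounted Markov Decision Processes with a countable state space, bounded rewards, and $M$ constraints. For a fixed initial state, Feinberg and Shwartz (1996) replaced any Pareto optimal policy by an equivalent one with only $M$ additional actions. They also showed that the replacement can stop randomizing after finitely many steps. We ask how much randomization is needed when one replacement of a randomized stationary policy must serve $k$ initial states.

Let $\rho=\min\{k,M\}$. In a model with $n$ states, $kM+(\rho-1)(n-k)$ additional actions suffice, and this number is exact up to an additive term $\rho^2$. If $\rho=1$, then $kM$ randomizations over the entire horizon suffice, even in countable models. If $\rho\ge2$, randomization at every epoch may be unavoidable for a Markov policy.

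In contrast, a single lottery over $kM+1$ stationary policies suffices in all cases. We also find the exact size of the lottery needed to reproduce the occupation measures of a policy with $m$ additional actions. It is $\min\{km+1,\ m^2-m+2\}$.

AMS subject classification: Primary: 90C40.
Key words: discounted Markov decision processes, constraints, randomization, initial state.

## 1. Introduction.

This paper concerns discrete time Markov Decision Processes (MDPs) with $M+1$ discounted criteria, one to be maximized and the others constrained. Optimal policies for such problems may have to randomize, and they depend on the initial state; see Frid (1972).

For one initial state, the amount of randomization is governed by the number of constraints; see Ross (1989) and Sennott (1991) for early results. Feinberg and Shwartz (1996) proved that a Pareto optimal policy has an equivalent policy in each of three classes. An $M$-randomized stationary policy uses at most $M$ additional actions. A strong $(M,N)$-policy is a Markov policy that does the same, randomizes at most $M$ times, and is nonrandomized and stationary from epoch $N$ on. An $M$-mixed stationary policy draws one of $M+1$ stationary policies at the outset. Later extensions are due to Feinberg and Rothblum (2012), Dufour and Prieto-Rumeau (2025), and López-Caro, Jonsson, and Calvo-Fullana (2026).

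All these results fix the initial state or distribution. A randomized stationary policy, however, can be started anywhere, and its replacement may perform quite differently from a second state. How much randomization is needed if the replacement must be equivalent at $k$ initial states at once? One could use a separate replacement for each of them, but the resulting policy would belong to none of the three classes. The convexity arguments used for one state do not apply either, because the joint performance vectors of randomized stationary policies need not form a convex set.

The answer depends on $\rho=\min\{k,M\}$. In the worst case, each further state of the model costs $\rho-1$ additional actions; see Theorems 2.1 and 2.2. Thus a bound independent of the model exists if and only if there is one initial state or one constraint. In the latter case, $k$ takes over the role of $M$ in the results of Feinberg and Shwartz. Two features persist for all $k$ and $M$. A policy with finitely many additional actions can be made ultimately stationary (Theorem 2.3), and a small lottery always suffices (Theorems 2.1(iii) and 2.4).

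We have not found this question in the literature, but several works are related. Dadashi et al. (2019) showed that, for one reward function in a finite model, the value functions form a possibly nonconvex polytope. Our Lemma 4.1 also works in the space of value functions. Montúfar and Rauh (2017) studied unconstrained partially observable problems. They proved that an optimal memoryless policy needs at most $k$ actions at an observation compatible with $k$ hidden states. If the initial state is regarded as hidden, this is a precedent for the coefficient $k-1$ in Lemma 4.3. Gan and Mandal (2026) imposed constraints on the process started from different states and proved that optimization over randomized stationary policies is NP-hard. Splitting a policy at one state is due to Altman and Shwartz (1991) and Feinberg and Rothblum (2012). Our contribution concerning lotteries is their exact size.

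Section 2 contains the definitions and the main results. Section 3 collects auxiliary lemmas. Sections 4, 5, and 6 treat randomized stationary, Markov, and mixed policies, respectively. Section 7 deals with computation.

## 2. Problem Formulation and Main Results.

We use the terminology of Feinberg and Shwartz (1996). The state space $\mathbf X$ is finite or countable, and the action sets $\mathbf A(y)$ are Borel subsets of a metric space. The transition probabilities $p(z|y,a)$ and the rewards $r_i(y,a)$, $i=0,\dots,M$, are Borel in $a$. We take $M\ge1$ and $\beta\in(0,1)$, and we put $H=(1-\beta)^{-1}$.

**Assumption.** The reward functions are bounded.

Feinberg and Shwartz require only an upper bound on the rewards. On the other hand, we do not need their compactness and continuity conditions.

For a policy $\pi$ and an initial state $x$, the criteria and the occupation measure are

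$$V_i(x,\pi)=\mathbb E_x^\pi\sum_{t=0}^\infty\beta^tr_i(x_t,a_t),\qquad Q_x^\pi(y,C)=\mathbb E_x^\pi\sum_{t=0}^\infty\beta^t\mathbf 1\{x_t=y,\ a_t\in C\}.$$

Let $V=(V_0,\dots,V_M)$. The constrained problem at $x$ is to maximize $V_0(x,\pi)$ subject to $V_i(x,\pi)\ge c_i$, $i=1,\dots,M$.

Let $S\subseteq\mathbf X$. A policy $\pi$ is *Pareto optimal on $S$* if, for each $x\in S$ and each policy $\sigma$, the inequality $V(x,\sigma)\ge V(x,\pi)$ implies equality. Policies $\sigma$ and $\pi$ are *equivalent on $S$* if $V(x,\sigma)=V(x,\pi)$ for all $x\in S$. Such policies solve the same constrained problems at every state of $S$.

A randomized Markov policy $\sigma$ is given by distributions $\sigma_t(\cdot|y)$. It is randomized stationary if they do not depend on $t$. The word *stationary* alone means nonrandomized stationary. If $B_t(y)$ is the support of $\sigma_t(\cdot|y)$, then the *index* and the *order* of $\sigma$ are, respectively,

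$$\sum_y\Big(\Big|\bigcup_tB_t(y)\Big|-1\Big)\qquad\text{and}\qquad\sum_t\sum_y\big(|B_t(y)|-1\big).$$

The three classes of policies are as follows.

- An *$m$-randomized stationary policy* is a randomized stationary policy of index at most $m$.
- A *strong $(m,N)$-policy* is a randomized Markov policy whose index and order are at most $m$ and which follows a stationary policy from epoch $N$ on.
- An *$m$-mixed stationary policy* follows one of $m+1$ stationary policies, chosen at the outset with probabilities that do not depend on the initial state.

**Theorem 2.1.** *Let $\pi$ be a randomized stationary policy that is Pareto optimal on a set $S$ of $k<\infty$ states, and let $\rho=\min\{k,M\}$. Each of the following classes contains a policy equivalent to $\pi$ on $S$:*

(i) *if $|\mathbf X|=n<\infty$, the randomized stationary policies of index at most*

$$kM+(\rho-1)(n-k);\tag{2.1}$$

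(ii) *if $\rho=1$, the $kM$-randomized stationary policies, and also the strong $(kM,N)$-policies for some $N<\infty$;*

(iii) *in all cases, the $kM$-mixed stationary policies.*

The case $k=1$ is due to Feinberg and Shwartz (1996). The next theorem shows that the second term in (2.1) and the restriction in (ii) are necessary.

**Theorem 2.2.** *Let $\beta\in(0,1)$ and $\rho=\min\{k,M\}\ge2$. For each of the following statements there are a model, a set $S$ of $k$ states, and a randomized stationary policy $\pi$, Pareto optimal on $S$, for which it holds.*

(i) *The model has a prescribed number $n>k$ of states, the index of $\pi$ is*

$$kM+(\rho-1)(n-k)-\rho^2,$$

*and no other randomized stationary policy is equivalent to $\pi$ on $S$.*

(ii) *The model has at most two actions in each state, and every randomized Markov policy equivalent to $\pi$ on $S$ has infinite index and infinite order.*

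The remaining two theorems preserve occupation measures. They therefore apply to all reward functions at once.

**Theorem 2.3.** *Let $\pi$ be an $m$-randomized stationary policy and let $S$ be finite. There is a randomized Markov policy $\sigma$ that uses only the actions of $\pi$, follows a stationary policy from some epoch $N$ on, and satisfies $Q_x^\sigma=Q_x^\pi$ for all $x\in S$. If $|\mathbf X|=n$, one can take $S=\mathbf X$ and $N=mN_0$, where*

$$N_0=\lceil 2(n+1)H\ln(4H)\rceil .\tag{2.2}$$

**Theorem 2.4.** *Let $\pi$ be an $m$-randomized stationary policy, $m\ge1$, and let $S$ consist of $k\le\infty$ states. Put*

$$D=\min\{km,\ m^2-m+1\}.$$

*There is a $D$-mixed stationary policy $\sigma$ with $Q_x^\sigma=Q_x^\pi$ for all $x\in S$. For no choice of $k$, $m$, and $\beta$ can $D$ be replaced by a smaller number.*

**Example 2.5.** Let $\mathbf X=\{0,1,\dots\}$, $M=1$, and $\beta=1/2$. Each state $j\ge1$ leads to $j-1$ and pays nothing. State $0$ is absorbing and has two actions, with reward vectors $(1,0)$ and $(0,1)$. Let $\pi$ choose between them by a fair coin.

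At state $0$, this policy is equivalent to taking the first action once and the second forever after. From state $1$ the latter policy earns $(0,1)$, whereas $\pi$ earns $(\frac12,\frac12)$.

In general, $V(j,\sigma)=\sum_{t\ge j}\beta^t\sigma_t(\cdot|0)$ for a randomized Markov policy $\sigma$. Hence equivalence on all of $\mathbf X$ forces $\sigma=\pi$, and Theorem 2.3 fails for infinite $S$.

**Example 2.6.** Give each of $k$ states the actions $0,\dots,M$. Action $i$ pays the $i$th unit vector and leads to an absorbing state with zero rewards. Every policy is Pareto optimal, and $V(x,\sigma)$ is the distribution of the first action.

If $\pi$ uses all actions, every equivalent randomized Markov policy has index and order at least $kM$. The joint performance vectors fill a polytope of dimension $kM$, while the $(kM-1)$-mixed policies cover only finitely many simplices of lower dimension. Thus $kM$ cannot be reduced in Theorem 2.1(ii) or (iii).

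## 3. Auxiliary Lemmas.

The proofs for this section are in the Appendix. For a bounded reward $r$ and a bounded function $f$, both scalar or both vector valued, let

$$T^af(y)=r(y,a)+\beta\sum_zp(z|y,a)f(z).$$

If $\sigma$ is randomized stationary, we write $P_\sigma$ for its transition matrix. Its value function $V(\cdot,\sigma)$ is the only bounded $f$ such that, for every $y$, $f(y)$ is the mean of $T^af(y)$ under $\sigma(\cdot|y)$. For any policy $\sigma$ and any bounded $f$, telescoping gives

$$V(x,\sigma)-f(x)=\mathbb E_x^\sigma\sum_{t=0}^\infty\beta^t\big(T^{a_t}f(x_t)-f(x_t)\big).\tag{3.1}$$

A *submodel* $B$ is obtained by restricting the action sets to nonempty subsets $B(y)$. The first lemma uses Pareto optimality to remove one criterion.

**Lemma 3.1.** *Let $\pi$ be randomized stationary and Pareto optimal on $S$. There is a randomized stationary policy with finite supports $B(y)$ that is equivalent to $\pi$ on $\mathbf X$. A policy in the submodel $B$ is equivalent to $\pi$ on $S$ if and only if it is equivalent to $\pi$ on $S$ for the $M$ rewards $r_1-r_0,\dots,r_M-r_0$.*

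Accordingly, a *reduced model* is a model with finite action sets and a bounded reward with values in $\mathbb R^M$. In a reduced model, $V$ and equivalence refer to this reward.

**Lemma 3.2.** *In a reduced model, the randomized stationary policies form a compact set under pointwise convergence, and $V(x,\cdot)$ is continuous on this set.*

The next inequality is the basis of Theorem 2.2(i). For $d=1$ it is a consequence of the familiar fact that the kernel $|s-t|$ is conditionally negative definite.

**Lemma 3.3.** *Let $q_1,\dots,q_J$ be real polynomials of degree at most $d$, not all zero, with $q_t(t)=0$ for every $t$. Suppose that $\sum_tt^lq_t$ is the zero polynomial for $l=0,\dots,d$. Then*

$$\Phi(q):=\sum_{s<t}q_s'(t)\,q_t(s)>0 .$$

**Lemma 3.4.** *Let $P$ be an $n\times n$ stochastic matrix, and let $N=N_0$ be given by (2.2). Then $\beta^{N-n}H\le1/4$, and there are real numbers $c_t$ such that*

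$$\sum_{s\ge N}(\beta P)^s=\sum_{t<n}c_t(\beta P)^t,\qquad\sum_{t<n}|c_t|\le\frac1{8H}.$$

**Lemma 3.5.** *Fix a real $m\times m$ matrix $K$. The matrices $(I-UK)^{-1}U$, where $U$ is diagonal and $I-UK$ is invertible, lie in a linear space of dimension at most $m^2-m+1$.*

## 4. Randomized Stationary Policies.

We obtain (2.1) as the smaller of two bounds. The first comes from value functions and the second from occupation measures. In Lemmas 4.1–4.3, $\pi$ is a randomized stationary policy in a reduced model, and $|S|=k$.

**Lemma 4.1.** *There is a randomized stationary policy, equivalent to $\pi$ on $S$ and using only the actions of $\pi$, that has at most $M+1$ actions in every state and more than $M$ actions in at most $k$ states.*

**Proof.** Consider the submodels contained in the supports of $\pi$. Call one admissible if it contains a randomized stationary policy equivalent to $\pi$ on $S$. By Lemma 3.2, such policies form a compact set in each submodel. Hence the intersection of a chain of admissible submodels is admissible, and Zorn's lemma gives a minimal admissible submodel $B$.

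Let $\sigma$ be a policy witnessing that $B$ is admissible, and let $f=V(\cdot,\sigma)$. The vector $f(y)$ is a convex combination of the vectors $T^af(y)$, $a\in B(y)$. Any other such representation defines a policy with the same value function. By Carathéodory's theorem and minimality, $|B(y)|\le M+1$.

Suppose that $|B(y)|=M+1$ on a set $Y$ of $k+1$ states. Since $|Y|>|S|$, there is a nonzero real function $w$, vanishing outside $Y$, such that

$$h=(I-\beta P_\sigma)^{-1}w$$

vanishes on $S$. Fix a nonzero $\xi\in\mathbb R^M$ and put $f_s=f+sh\xi$ for real $s$. Outside $Y$, the function $f_s$ still satisfies the value equation of $\sigma$. Define

$$Z=\big\{s\in\mathbb R:\ f_s(y)\in\operatorname{conv}\{T^af_s(y):a\in B(y)\}\text{ for all }y\in Y\big\}.$$

For $s\in Z$, any choice of the convex combinations on $Y$ defines a policy in $B$ with value function $f_s$. This policy is equivalent to $\pi$ on $S$.

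The set $Z$ is closed and contains $0$. It is bounded, because $h\ne0$ and value functions are uniformly bounded.

Let $s\in Z$ and $y\in Y$. By minimality, $f_s(y)$ is not in the convex hull of any $M$ of the $M+1$ vectors $T^af_s(y)$. These vectors therefore span a nondegenerate simplex with $f_s(y)$ in its interior. This property persists under small changes of $s$, so $Z$ is open. No nonempty bounded subset of $\mathbb R$ is both open and closed, and we have a contradiction. ■

Now let $\mathbf X$ be finite, and put $\tau=\min\{t\ge1:x_t\in S\}$. For $x\in S$ and a randomized stationary policy $\sigma$, let

$$g_x^\sigma(y)=\mathbb E_x^\sigma\sum_{t<\tau}\beta^t\mathbf 1\{x_t=y\}.$$

This function is the unique solution of

$$g(y)=\mathbf 1\{y=x\}\quad(y\in S),\qquad g(z)=\beta\sum_yg(y)P_\sigma(y,z)\quad(z\notin S).\tag{4.1}$$

Put $f=V(\cdot,\pi)$ and $\delta(y,a)=T^af(y)-f(y)$.

**Lemma 4.2.** *A randomized stationary policy $\sigma$ is equivalent to $\pi$ on $S$ if and only if*

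$$\sum_{y,a}g_x^\sigma(y)\,\sigma(a|y)\,\delta(y,a)=0\qquad\text{for all }x\in S.\tag{4.2}$$

**Proof.** Let $\Delta=V(\cdot,\sigma)-f$. By (3.1) and the Markov property at $\tau$, $\Delta(x)$ equals the sum in (4.2) plus $\mathbb E_x^\sigma[\beta^\tau\Delta(x_\tau);\tau<\infty]$. If $\Delta=0$ on $S$, then (4.2) follows. Conversely, (4.2) gives $\max_S|\Delta|\le\beta\max_S|\Delta|$. ■

Equations (4.1) and (4.2) are nonlinear in $\sigma$. They become linear if we fix, in every state, the proportions in which the $k$ initial states contribute to its occupation.

**Lemma 4.3.** *If $|\mathbf X|=n$, there is a randomized stationary policy of index at most $kM+(k-1)(n-k)$ that is equivalent to $\pi$ on $S$.*

**Proof.** Write $g_x=g_x^\pi$. Consider nonnegative variables $c(y,a)$, with $c(y)=\sum_ac(y,a)$, and the linear system

$$\begin{aligned}
c(x)&=1,&&x\in S,\\
g_x(z)c(z)&=\beta\sum_{y,a}g_x(y)c(y,a)p(z|y,a),&&x\in S,\ z\notin S,\\
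\sum_{y,a}g_x(y)c(y,a)\delta(y,a)&=0,&&x\in S.
\end{aligned}$$

It is solved by $c(y,a)=\pi(a|y)$. Take a basic feasible solution $c$, so that the columns of its positive variables are linearly independent.

Let $\sigma(a|y)=c(y,a)/c(y)$ if $c(y)>0$. In the other states, let $\sigma$ use a single action. By uniqueness in (4.1), $g_x^\sigma(y)=g_x(y)c(y)$. Lemma 4.2 shows that $\sigma$ is equivalent to $\pi$ on $S$.

Let $n'$ be the number of states $z\notin S$ with $c(z)>0$. If $c(z)=0$, then every term in the $k$ equations for $z$ is zero. The positive variables thus have zero coefficients in these equations, and their number is at most $k+kn'+kM$. They belong to $k+n'$ states, so the index of $\sigma$ is at most $kM+(k-1)n'$. ■

**Proof of Theorem 2.1(i).** Pass to the reduced model of Lemma 3.1. If $k\le M$, apply Lemma 4.3. If $M\le k$, Lemma 4.1 gives index at most

$$(M-1)n+k=kM+(M-1)(n-k).\qquad■$$

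**Proof of Theorem 2.2(i).** We define an $\mathbb R^M$-valued reward $(r_1,\dots,r_M)$ and set $r_0=-r_1-\dots-r_M$. Then every policy is Pareto optimal at every state.

Put $d=\rho-1$ and $J=n-k$. Identify the first $\rho$ coordinates of $\mathbb R^M$ with the coefficients of a polynomial of degree at most $d$. The states are $y_1,\dots,y_J$ and the elements of $S=\{x^0,\dots,x^{k-1}\}$.

In each state, the rewards of the actions are the vertices of a nondegenerate simplex with barycenter $0$, chosen as follows.

- At $y_t$ there are $\rho$ actions. Their rewards $q_{t,a}$ lie in the $d$-dimensional space of polynomials that vanish at $t$. The last $M-\rho$ coordinates are zero.
- At $x^l$ with $l\le d$ there are $M-\rho+1$ actions. Their rewards lie in the space of the last $M-\rho$ coordinates.
- At $x^l$ with $l>d$ there are $M+1$ actions, with rewards in $\mathbb R^M$.

Let $\pi$ be uniform in each state. Then $V(\cdot,\pi)=0$, so $\delta$ is the reward itself. The index of $\pi$ is

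$$(\rho-1)J+\rho(M-\rho)+(k-\rho)M=kM+(\rho-1)(n-k)-\rho^2 .$$

Choose $\kappa$ larger than all $|q_{s,a}'(t)|$, $1\le s,t\le J$. For $\varepsilon,\eta>0$, set

$$\begin{aligned}
\beta\,p(y_t|y_s,a)&=\varepsilon\big(\kappa+q_{s,a}'(t)\big),&&s<t,\\
\beta\,p(y_t|x^l,a)&=\eta\Big(t^l-\varepsilon\kappa\sum_{s<t}s^l\Big),&&l\le d.
\end{aligned}$$

From every state, all remaining probability goes to $x^0$. These are valid transition probabilities when $\varepsilon$ and $\eta$ are small.

Let $\sigma$ be randomized stationary and equivalent to $\pi$ on $S$. Put $q_t=\sum_a\sigma(a|y_t)q_{t,a}$. The vector $q=(q_1,\dots,q_J)$ lies in a fixed bounded set. Below, $|\cdot|$ is the Euclidean norm of the coefficients, and the constants in $O(\cdot)$ do not depend on $\sigma$, $\eta$, or $\varepsilon\le1$.

For $l\le d$, write $g_{x^l}^\sigma(y_t)=\eta\gamma_l(t)$. Equation (4.1) becomes

$$\gamma_l(t)-t^l=\varepsilon\sum_{s<t}\Big[s^lq_s'(t)+\big(\gamma_l(s)-s^l\big)\big(\kappa+q_s'(t)\big)\Big].$$

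By induction on $t$, the left side is $O(\varepsilon|q|)$. Substituting this on the right gives

$$\gamma_l(t)=t^l+\varepsilon\sum_{s<t}s^lq_s'(t)+O(\varepsilon^2|q|).$$

The first $\rho$ coordinates of (4.2) state that $\sum_t\gamma_l(t)q_t=0$. Therefore

$$\sum_tt^lq_t+\varepsilon\sum_{s<t}s^lq_s'(t)\,q_t=O(\varepsilon^2|q|^2),\qquad l=0,\dots,d.\tag{4.3}$$

In particular, $L_l(q):=\sum_tt^lq_t=O(\varepsilon|q|^2)$.

Now take the coefficient of degree $l$ in the $l$th equation of (4.3), and add over $l$. The first terms add up to $\sum_tq_t(t)=0$. The second terms add up to $\varepsilon\Phi(q)$. Hence $\Phi(q)=O(\varepsilon|q|^2)$.

On the space of all $q$ with $q_t(t)=0$, the function $|\Phi(q)|+\sum_l|L_l(q)|^2$ is continuous and homogeneous of degree two. By Lemma 3.3 it vanishes only at $0$. So there is $c>0$, independent of $\varepsilon$, such that

$$c|q|^2\le|\Phi(q)|+\sum_l|L_l(q)|^2=O(\varepsilon|q|^2).$$

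For small $\varepsilon$ this forces $q=0$. Since barycentric coordinates are unique, $\sigma$ is uniform at every $y_t$. Equation (4.2) now says that the mean reward under $\sigma$ is zero at each $x^l$. Thus $\sigma$ is uniform there as well, and $\sigma=\pi$. ■

## 5. Ultimately Stationary Policies.

In this section we prove Theorems 2.3, 2.1(ii), and 2.2(ii). We remove the additional actions one at a time. For a single action, a change of variables reduces the task to a standard controllability argument for linear systems.

**Lemma 5.1.** *Let $\pi$ be randomized stationary with finite supports. Let $a\ne b$ be actions at a state $y$ with $0<\pi(a|y)\le\pi(b|y)$, and obtain $\pi'$ from $\pi$ by moving the probability of $a$ at $y$ to $b$. Let $\mu_1,\dots,\mu_k$ be initial distributions. Then there is a randomized Markov policy that uses only the actions of $\pi$, follows $\pi'$ from some epoch $N$ on, and has the same occupation measure as $\pi$ for each $\mu_i$. If $|\mathbf X|=n$, one can take $N=N_0$.*

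**Proof.** Put $\alpha=\pi(a|y)\le1/2$. Given numbers $u_t\in[-1,1]$, let $\sigma_t$ be obtained from $\pi$ by moving probability $u_t\alpha$ from $a$ to $b$ at $y$. For the process that starts from $z$ at epoch $t$ and follows $\sigma$, define

$$e_t(z)=\mathbb E\sum_{s\ge t}\beta^{s-t}u_s\mathbf 1\{x_s=y\}.$$

In the supremum norm, $\|e_t\|\le H$.

Take any bounded scalar reward, and let $f=V(\cdot,\pi)$. By (3.1),

$$V(z,\sigma)-f(z)=\alpha\big(T^bf(y)-T^af(y)\big)\,e_0(z).$$

It is therefore enough to achieve $\mu_ie_0=0$ for all $i$.

Write $P=P_\pi$, and let $\mathbf 1_y$ be the indicator of $y$. Define

$$\ell(e)=\alpha\beta\sum_z\big(p(z|y,b)-p(z|y,a)\big)e(z),$$

so that $|\ell(e)|\le\|e\|$. Conditioning on the first step gives

$$e_t=\beta Pe_{t+1}+w_t\mathbf 1_y,\qquad\text{where}\quad w_t=u_t\big(1+\ell(e_{t+1})\big).\tag{5.1}$$

Let $\gamma_t\in\mathbb R^k$ have coordinates $\mu_i(\beta P)^t\mathbf 1_y$. By (5.1), our goal is $\sum_tw_t\gamma_t=0$.

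Choose $L$ so that $\gamma_0,\dots,\gamma_{L-1}$ span the same space as all the $\gamma_t$. The vector $\sum_{t\ge N}\gamma_t$ belongs to this space and tends to zero as $N\to\infty$. Thus, for a sufficiently large $N\ge L$, there are numbers $c_t$ with

$$\sum_{t\ge N}\gamma_t=\sum_{t<L}c_t\gamma_t,\qquad\sum_{t<L}|c_t|\le\frac1{8H},\qquad\beta^{N-L}H\le\frac14 .$$

If $|\mathbf X|=n$, Lemma 3.4 provides these relations with $L=n$ and $N=N_0$.

Set $u_t=1$ for $t\ge N$. Then $e_t$ does not depend on $t\ge N$, so $w_t=w$ for these $t$, where $|w|\le1+H\le2H$. Set $u_t=0$ for $L\le t<N$. Then $\|e_L\|\le1/4$.

For $t<L$ we prescribe $w_t=-wc_t$, so that $\sum_{t<L}|w_t|\le1/4$. Going backward from $t=L-1$, recursion (5.1) keeps $\|e_{t+1}\|\le1/2$. The prescribed value is therefore realized by

$$u_t=\frac{w_t}{1+\ell(e_{t+1})}\in[-\tfrac12,\tfrac12].$$

By construction, $\sum_tw_t\gamma_t=0$. ■

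**Proof of Theorem 2.3.** We prove the statement for any finite family of initial distributions, by induction on the index. For index $0$, take $\sigma=\pi$.

Otherwise, Lemma 5.1 gives a policy that follows $\pi'$ from some epoch $N_1$ on, where $\pi'$ has smaller index. Under this policy, let $\mu_i'$ be the distribution of $x_{N_1}$ when the initial distribution is $\mu_i$. Apply the induction hypothesis to $\pi'$ and $\mu_1',\dots,\mu_k'$, and use the resulting policy from epoch $N_1$ on. This leaves the occupation measures unchanged. In a finite model, each of the at most $m$ stages takes $N_0$ epochs. ■

**Proof of Theorem 2.1(ii).** Pass to the submodel $B$ of Lemma 3.1.

For $k=1$ we use Theorem 4.1 of Feinberg and Shwartz (1996). It states that a policy Pareto optimal at $x$ is equivalent at $x$ to an $M$-randomized stationary policy, and also to a strong $(M,N)$-policy for some $N$. Its assumptions hold in $B$, where the action sets are finite and the rewards are bounded.

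Let $M=1$. By Lemma 3.1 it suffices to match the single reward $r_1-r_0$. Lemma 4.1 gives an equivalent $k$-randomized stationary policy. Theorem 2.3 converts it into a randomized Markov policy $\sigma$, of index at most $k$, that follows a stationary policy from some epoch $N$ on.

Regard $\sigma$ as a randomized stationary policy in the model whose states are the pairs $(y,t)$ of a state and an epoch. Apply Lemma 4.1 there, with the $k$ initial states $(x,0)$, $x\in S$. In the original model, the resulting policy has order at most $k$. At each pair $(y,t)$ it uses only the actions of $\sigma$, so it is a strong $(k,N)$-policy. ■

**Proof of Theorem 2.2(ii).** It is enough to treat $k=M=2$, since we may add isolated states and zero rewards.

The states are $y_t$ and $z_t$, $t\ge0$, together with an absorbing state $*$. At $y_t$, action $0$ leads to $y_{t+1}$. Action $1$ leads to $*$ with probability $\beta^{t+1}$ and to $y_{t+1}$ otherwise. The only action at $z_t$ leads to $z_{t+1}$ with probability $\beta$ and to $y_{t+1}$ otherwise. Let $S=\{y_0,z_0\}$.

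From either initial state, $y_t$ can be visited only at epoch $t$. A randomized Markov policy $\sigma$ therefore matters only through the numbers $u_t=\sigma_t(1|y_t)$. Put

$$g_t=\prod_{s<t}(1-\beta^{s+1}u_s),\qquad g_\infty=\lim_{t\to\infty}g_t>0 .$$

Let $\pi$ choose each action at $y_t$ with probability $1/2$, and let $\bar g_t$ and $\bar g_\infty$ be the corresponding products. Set

$$C=\sum_{t\ge1}\frac{\beta^t}{\bar g_t},\qquad\Lambda=\frac{C}{\bar g_\infty}.$$

Define $r_1(y_t,1)=\beta$ for $t\ge0$ and $r_2(y_t,a)=\bar g_t^{-2}$ for $t\ge1$. All other values of $r_1$ and $r_2$ are zero. Let $r_0=-\Lambda r_1-r_2$. The rewards are bounded. Every policy is Pareto optimal, because $V_0+\Lambda V_1+V_2=0$.

For both initial states, $V_1$ is the probability of reaching $*$. From $z_0$, the process first enters the states $y_t$ at epoch $t\ge1$ with probability $(1-\beta)\beta^{t-1}$. Hence

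$$V_1(y_0,\sigma)=1-g_\infty,\qquad V_2(y_0,\sigma)=\sum_{t\ge1}\beta^t\frac{g_t}{\bar g_t^2},\qquad V_1(z_0,\sigma)=1-\frac{1-\beta}{\beta}\,g_\infty\sum_{t\ge1}\frac{\beta^t}{g_t}.$$

In particular, $V_0(y_0,\pi)=-\Lambda$.

Suppose that $V_1(z_0,\sigma)\ge V_1(z_0,\pi)$. With $\lambda=g_\infty/\bar g_\infty$, this says that $\lambda\sum_{t\ge1}\beta^t/g_t\le C$. Consequently,

$$\begin{aligned}
\sum_{t\ge1}\beta^t\frac{(g_t-\lambda\bar g_t)^2}{g_t\bar g_t^2}
&=V_2(y_0,\sigma)-2\lambda C+\lambda^2\sum_{t\ge1}\frac{\beta^t}{g_t}\\
&\le V_2(y_0,\sigma)-\Lambda g_\infty\\
&=V_0(y_0,\pi)-V_0(y_0,\sigma).
\end{aligned}\tag{5.2}$$

If $\sigma$ is equivalent to $\pi$ on $S$, the right side is zero. Then $g_t=\lambda\bar g_t$ for all $t\ge1$, and so $u_t=1/2$ for all $t\ge1$. ■

**Remark 5.2.** In the last model, maximize $V_0(y_0,\sigma)$ over randomized Markov policies subject to the single constraint $V_1(z_0,\sigma)\ge V_1(z_0,\pi)$. By (5.2), $\pi$ is optimal, and every optimal policy randomizes at every epoch $t\ge1$. If the constraint is evaluated at $y_0$ instead, Theorem 2.1 of Feinberg and Shwartz (1996) shows that one randomization suffices.

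**Remark 5.3.** Two finer questions remain open when $\rho\ge2$. We have not closed the additive gap $\rho^2$ between Theorems 2.1(i) and 2.2(i). Also, in finite models Theorem 2.3 gives order at most $m^2N_0$, and we do not know whether the dependence on $\beta$ is necessary.

## 6. Mixed Stationary Policies.

The next lemma is the known splitting of a policy at one state; see Altman and Shwartz (1991) and Feinberg and Rothblum (2012). We include the proof to show that the weights do not depend on the initial state.

**Lemma 6.1.** *Let $\pi$ be randomized stationary with finite support at $y$. Let $\pi^a$ use action $a$ at $y$ and follow $\pi$ elsewhere. There are probabilities $\lambda_a$ on the support of $\pi(\cdot|y)$ such that $Q_x^\pi=\sum_a\lambda_aQ_x^{\pi^a}$ for all $x\in\mathbf X$.*

**Proof.** Consider an excursion that starts from $y$ with action $a$ and lasts until the first return to $y$. Let $E_a$ be its discounted occupation measure, and let $b_a\le\beta$ be the expected discount factor at the return.

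Let $C_x$ be the occupation measure from $x$ before the first visit to $y$, and let $F_x$ be the expected discount factor at that visit. Neither depends on the decision at $y$. With $b=\sum_a\pi(a|y)b_a$, the renewal equations give

$$Q_x^{\pi^a}=C_x+F_x\frac{E_a}{1-b_a},\qquad Q_x^\pi=C_x+F_x\frac{\sum_a\pi(a|y)E_a}{1-b}.$$

Take $\lambda_a=\pi(a|y)(1-b_a)/(1-b)$. ■

Repeated splitting shows that a randomized stationary policy of finite index has, at all initial states, the occupation measures of one finite mixture of stationary policies. These policies use only its actions.

**Proof of Theorem 2.1(iii).** Work in the reduced model of Lemma 3.1. By Lemma 3.2, the vectors $(V(x,\phi))_{x\in S}$ of the stationary policies $\phi$ form a compact set $F\subset\mathbb R^{kM}$. Its convex hull is also compact.

By Lemma 6.1, this convex hull contains the vector of every randomized stationary policy of finite index. The policy $\pi$ is a pointwise limit of such policies, so its vector belongs to $\operatorname{conv}F$ as well. Carathéodory's theorem represents it by $kM+1$ points of $F$. ■

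**Proof of Theorem 2.4.** *Upper bound.* Since $D$ increases with $m$, we may assume that the index of $\pi$ is exactly $m$. Restrict the model to the actions of $\pi$, and fix a stationary policy $\phi$. Let $Y$ be the set of states with more than one action. Let $E$ be the set of the $m$ pairs $(y,a)$ with $a\ne\phi(y)$.

Apply (3.1) with $f=V(\cdot,\phi)$ and an arbitrary bounded reward. Only the pairs in $E$ contribute. Hence the $m$ numbers $Q_x^\sigma(e)$, $e\in E$, determine $Q_x^\sigma$. Lemma 6.1 and Carathéodory's theorem in $\mathbb R^{km}$ give the bound $km$ when $k$ is finite.

Before the first visit to $Y$ there are no decisions. Thus, for randomized stationary $\sigma$, each $Q_x^\sigma(e)$ is a linear combination of the numbers $Q_y^\sigma(e)$, $y\in Y$, with coefficients independent of $\sigma$. The same relation holds for mixtures. By Lemma 6.1 and Carathéodory's theorem, it remains to show that the matrices

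$$G^\sigma=\big(Q_y^\sigma(e)\big)_{y\in Y,\ e\in E}$$

of the randomized stationary policies lie in a space of dimension at most $m^2-m+1$. If $|Y|<m$, this is clear from their size.

Let $|Y|=m$. Each state in $Y$ then has exactly one action other than that of $\phi$. Let $U$ be the diagonal matrix of the probabilities that $\sigma$ gives to these actions.

Let $R_0$ be the discounted first-return matrix on $Y$ when the first action is that of $\phi$, and let $R_1$ be the same matrix for the other action. Both have nonnegative entries and row sums at most $\beta$. With $K=(R_1-R_0)(I-R_0)^{-1}$, we have

$$G^\sigma=\big(I-R_0-U(R_1-R_0)\big)^{-1}U=(I-R_0)^{-1}(I-UK)^{-1}U .$$

Lemma 3.5 gives the required dimension.

*Lower bound.* Arrange states $y_1,\dots,y_m$ in a cycle. In each of them, action $1$ leads to the next state and action $0$ leads to an absorbing state. Let $\pi^u$ choose action $1$ at $y_i$ with probability $u_i\in(0,1)$.

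For $I\subseteq\{1,\dots,m\}$, put $v_I=\prod_{i\in I}\beta u_i$, and write $v$ for the product over all $i$. Let $[i,l]$ be the cyclic interval from $i$ to $l$. Then

$$Q_{y_i}^{\pi^u}(y_l,1)=\frac{v_{[i,l]}}{\beta(1-v)}.\tag{6.1}$$

We shall choose $S$ so that the vectors $(Q_x^{\pi^u})_{x\in S}$, $u\in(0,1)^m$, have an affine hull of dimension at least $D$.

If $k\ge m$, let $S$ contain the cycle, adding isolated states if needed. There are $m(m-1)$ nonempty proper cyclic intervals. Their monomials, together with $v$ and $1-v$, are linearly independent. So $m^2-m+1$ of the functions (6.1), together with the constant $1$, are linearly independent.

If $k<m$, add states $x^1,\dots,x^k$, where $x^i$ leads to $y_i$ and to $y_m$ with probability $1/2$ each. Let $S$ consist of these states. An affine relation among the $km$ functions $Q_{x^i}^{\pi^u}(y_l,1)$ has the form

$$\sum_{i\le k}\sum_{l\le m}c_{il}\big(v_{[i,l]}+v_{[m,l]}\big)=c\,(1-v).$$

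The constant term gives $c=0$. A proper interval starting at $i\le k$ occurs only once, so $c_{il}=0$ unless $l\equiv i-1\pmod m$. The remaining intervals $[m,i-1]$ have $i$ elements. They are proper and distinct, so the remaining coefficients also vanish. Thus the affine hull has dimension at least $km$.

In either case, the vectors of any $D$ stationary policies span an affine space of dimension less than $D$. The parameters $u$ whose vectors lie in this space are therefore zeros of a nonzero polynomial. There are finitely many such spaces, so some $u\in(0,1)^m$ avoids them all. No $(D-1)$-mixed policy has the occupation measures of this $\pi^u$ on $S$. ■

## 7. Computation of Equivalent Policies.

Let the state and action sets be finite, and let $\pi$ be as in Theorem 2.1. For $M=1$, the following algorithm finds a strong $(k,kN_0)$-policy equivalent to $\pi$ on $S$.

**Step 1.** Compute the value function $f$ for the reward $r_1-r_0$. At each state, keep at most two of the actions in use, labeled so that $T^af(y)\le f(y)\le T^bf(y)$, and adjust their probabilities to preserve $f$.

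If more than $k$ states randomize, choose $k+1$ of them and compute $h$ as in Lemma 4.1. Replace $f$ by $f+sh$, increasing $s$ until one of the inequalities at these states becomes an equality. Update the policy, deleting the unused action, and repeat.

**Step 2.** Apply Lemma 5.1 at most $k$ times, with $L=n$ and $N=N_0$. The numbers $c_t$ are the coefficients of $\theta^N(1-\theta)^{-1}$ modulo the characteristic polynomial of $\beta P$. Concatenate the stages.

**Step 3.** Repeat Step 1 in the model whose states are pairs of a state and an epoch, with all epochs from $kN_0$ on merged.

**Remark 7.1.** Each iteration of Steps 1 and 3 deletes an action and requires only the solution of linear systems. The number of arithmetic operations is therefore polynomial in $H$ and in the numbers of states and actions.

**Remark 7.2.** The lotteries of Theorems 2.1(iii) and 2.4 can be found without listing all stationary policies. Start with $\pi$ and process the states one at a time. Split each policy in the current mixture by Lemma 6.1. Then use affine dependences to reduce the mixture to $kM+1$ or $D+1$ policies, respectively. The number of arithmetic operations is polynomial in the numbers of states and actions.

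## APPENDIX

**Proof of Lemma 3.1.** Let $f=V(\cdot,\pi)$. The mean of a bounded random vector belongs to the convex hull of its range; see Ferguson (1967), Section 2.7. Hence $f(y)$ is a convex combination, with positive weights, of finitely many vectors $T^af(y)$. These weights define a randomized stationary policy $\bar\pi$ with value function $f$ and finite supports $B(y)$.

Fix $x\in S$. The set of vectors $V(x,\sigma)$ over all policies in $B$ is convex; see Feinberg and Shwartz (1996), Lemma 4.4. It does not meet $f(x)+(0,\infty)^{M+1}$. By separation, there is $b\ge0$ with $\sum_ib_i=1$ such that $\bar\pi$ maximizes $b\cdot V(x,\sigma)$ in $B$.

Let $f^*$ be the optimal value function in $B$ for the scalar reward $b\cdot r$. For this reward, the optimality equation gives $T^af^*(y)\le f^*(y)$ for $a\in B(y)$. By (3.1) applied to $\bar\pi$, equality holds at every pair that $\bar\pi$ reaches from $x$ with positive probability.

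Since $\bar\pi$ uses every action of $B$, no policy in $B$ reaches any other pair. A second use of (3.1) shows that

$$b\cdot\big(V(x,\sigma)-f(x)\big)=0$$

for every $\sigma$ in $B$. If $\sigma$ also matches the rewards $r_i-r_0$ at $x$, then all coordinates of $V(x,\sigma)-f(x)$ are equal, and hence zero. The converse is immediate. ■

**Proof of Lemma 3.2.** The set is a countable product of simplices. By induction on the horizon and dominated convergence, finite horizon values are continuous under pointwise convergence of policies. They converge to $V$ uniformly in the policy. ■

**Proof of Lemma 3.3.** Write

$$q_t(\theta)=\sum_{h=0}^dc_{th}\theta^h=\sum_{i=1}^dv_{ti}(\theta-t)^i,\qquad v_{ti}=\sum_{h=i}^d\binom hit^{h-i}c_{th}.$$

By hypothesis, $\sum_tt^lc_{th}=0$ for $0\le l,h\le d$. It follows that $\sum_tt^lv_{ti}=0$ for $0\le l<i$. Hence $\sum_tv_{ti}(\theta-t)^{i-1}$ vanishes identically. For noninteger $\theta$, we may therefore define

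$$F_i(\theta)=\sum_{s<\theta}v_{si}\frac{(\theta-s)^{i-1}}{(i-1)!}=-\sum_{t>\theta}v_{ti}\frac{(\theta-t)^{i-1}}{(i-1)!}.$$

These functions vanish outside $[1,J]$.

Use the first expression for $F_i$ and the second for $F_j$. The beta integral gives

$$(i+j-1)!\int F_iF_j\,d\theta=\sum_{s<t}v_{si}(t-s)^{i-1}\,v_{tj}(s-t)^j .$$

Multiply by $i$, add over $i$ and $j$, and symmetrize. We obtain

$$\Phi(q)=\frac12\sum_{i,j=1}^d(i+j)!\int F_iF_j\,d\theta=\frac12\int\!\!\int_0^\infty\Big(\sum_{i=1}^du^iF_i(\theta)\Big)^2e^{-u}\,du\,d\theta\ \ge\ 0 .$$

If $\Phi(q)=0$, then every $F_i$ vanishes almost everywhere. Considering the intervals $(1,2),(2,3),\dots$ in turn shows that all $v_{si}$ are zero. ■

**Proof of Lemma 3.4.** Since $H\ln(4H)\ge1$, we have $N-n\ge H\ln(4H)$. Together with $\beta\le e^{-1/H}$, this proves the first claim.

The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\beta P$ have modulus at most $\beta$. For $s\ge n$, Newton's interpolation formula gives the remainder of $\theta^s$ modulo the characteristic polynomial as

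$$\sum_{j=0}^{n-1}h_{s-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i=1}^j(\theta-\lambda_i).$$

Here $h_{s-j}$ is the sum of all $\binom sj$ monomials of degree $s-j$. The remainder is a real polynomial, and by the Cayley–Hamilton theorem its value at $\beta P$ is $(\beta P)^s$.

Put $\epsilon=1/(2H)$, so that $2=4H\epsilon$ and $\beta+\epsilon=1-\epsilon$. The absolute values of the coefficients of the remainder add up to at most

$$\sum_{j<n}\binom sj\beta^{s-j}2^j\le(4H)^{n-1}(1-\epsilon)^s .$$

The sum of these bounds over $s\ge N$ is at most

$$(4H)^{n-1}\cdot2H\,e^{-N/(2H)}\le\frac1{8H}.\qquad■$$

**Proof of Lemma 3.5.** Let $W=(I-UK)^{-1}U=U(I-KU)^{-1}$. Then $UKW=W-U=WKU$. Comparing diagonal entries gives

$$(KW-WK)_{ii}=0\tag{A.1}$$

when $U_{ii}\ne0$. When $U_{ii}=0$, row $i$ and column $i$ of $W$ vanish, so (A.1) again holds.

Join $i$ and $l$ by an edge if $K_{il}\ne0$ or $K_{li}\ne0$. For any numbers $b_i$,

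$$\sum_ib_i(KW-WK)_{ii}=\sum_{i,l}(b_i-b_l)K_{il}W_{li}.$$

If the graph is connected, this linear form is identically zero only when all $b_i$ are equal. Then (A.1) imposes $m-1$ independent conditions on $W$.

If the graph is disconnected, then after a permutation $K$ has two diagonal blocks, and so does every $W$. At least $2(m-1)$ fixed entries of $W$ are then zero. ■

## References

Altman, E. and Shwartz, A. (1991). Markov decision problems and state-action frequencies. *SIAM J. Control Optim.* **29** 786–809.

Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M.G. (2019). The value function polytope in reinforcement learning. *Proc. 36th International Conference on Machine Learning.* arXiv:1901.11524.

Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511.

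Feinberg, E.A. and Rothblum, U.G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* **37** 129–153.

Feinberg, E.A. and Shwartz, A. (1996). Constrained discounted dynamic programming. *Math. Oper. Res.* **21** 922–945.

Ferguson, T.S. (1967). *Mathematical Statistics.* Academic Press, New York.

Frid, E.B. (1972). On optimal strategies in control problems with constraints. *Theory Probab. Appl.* **17** 188–192.

Gan, J. and Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.

López-Caro, Á., Jonsson, A., and Calvo-Fullana, M. (2026). A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces. arXiv:2612.38091.

Montúfar, G. and Rauh, J. (2017). Geometry of policy improvement. In *Geometric Science of Information*, Lecture Notes in Computer Science **10589**, Springer.

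Ross, K.W. (1989). Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.* **37** 474–477.

Sennott, L.I. (1991). Constrained discounted Markov decision chains. *Probab. Engrg. Inform. Sci.* **5** 463–476.
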